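# Optimistic Optimization with Unknown Smoothness and Unknown Noise Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is to be maximized from $n$ noisy evaluations, and it is smooth around one maximizer in an unknown semi-metric. StoSOO and its successors guarantee a loss of $\tilde O(n^{-1/(d+2)})$, where $d$ is the near-optimality dimension. We give an algorithm that keeps this guarantee and improves it polynomially for additive noise whose squared Hellinger distance to its shift by $t$ is of order $t^s$, with $s<2$. The algorithm knows neither the smoothness nor the noise law, and it needs no symmetry or shape constraint. We determine the minimax rate up to logarithmic factors for all $d\ge0$ and $0<s\le2$. For $d\ge1$ it is $n^{-1/(d+s)}$, as if the law were known. For $d<1$ and $s<2$ an unknown law has a polynomial price, whose exponent changes form at $s=1/4$. For $d=0$ and uniform or truncated Gaussian noise, the loss is $\tilde O(1/n)$.

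## 1 Introduction

An unknown function $f:\mathcal X\to\mathbb R$ attains its maximum $f^*$ at a point $x^*$. In each of $n$ rounds, an algorithm chooses a point $x_t$ and receives a reward $r_t\in[-1,1]$. Given $x_t$, the reward is independent of the past and has mean $f(x_t)$. The algorithm then recommends a point $x(n)$ and suffers the loss
$$R_n=f^*-f(x(n)).$$

Valko, Carpentier and Munos (2013) studied this problem when $f$ is locally smooth in a semi-metric that the algorithm does not know. Their main theorem bounds the loss of StoSOO by a cell diameter plus twice a Hoeffding confidence width. For near-optimality dimension $d=0$ it gives $\mathbb E R_n=O(\log^2(n)/\sqrt n)$. Later algorithms reach $\tilde O(n^{-1/(d+2)})$ for every $d$.

The exponent $d+2$ is optimal for the worst noise, so a polynomial improvement must use more about the instance. We use the law of the noise, learned during the run. Suppose that the noise is additive, and that the squared Hellinger distance between its law and the shift of that law by $t$ is of order $t^s$. We call $s\in(0,2]$ the *index* of the noise, and define
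$$\kappa(d,s)=\begin{cases} d+s & \text{if } d\ge1,\\[2pt] (1+s)(d+2)/3 & \text{if } d<1,\ s\ge1/4,\\[2pt] d+s+\dfrac{2(1-d)(2-s)}{7-4s} & \text{if } d<1,\ s<1/4.\end{cases}\tag{1}$$
Note that $\kappa(d,s)<d+2$ whenever $s<2$. Our algorithm, CalOO, has the following properties with a single choice of parameters.

- For general bounded rewards, its loss exceeds that of any chosen base algorithm, run on a quarter of the budget, by at most $O(\log(n)/\sqrt n)$ (Theorem 1). The known rates are therefore retained.
- For every additive noise of index $s$, its loss is $\tilde O(n^{-1/\kappa(d,s)})$ (Theorem 2). No algorithm has a better exponent over this class (Theorem 3).
- If the index is witnessed by a single interval, as for a jump in the density, its loss is $\tilde O(n^{-1/(d+s)})$ for all $d$ (Corollary 1). This is optimal even among algorithms that know the law.

## 2 Background

Zooming (Kleinberg et al., 2008) and HOO (Bubeck et al., 2011) optimize noisy functions of known smoothness. SOO (Munos, 2011) removed the need to know the smoothness for exact evaluations, and StoSOO did so for noisy ones. POO (Grill et al., 2015) and GPO (Shang et al., 2019) obtain $O((\log^2(n)/n)^{1/(d+2)})$ under a closely related assumption. StroquOOL (Bartlett et al., 2019) also adapts to the range of the noise. For any fixed nonzero range, its exponent is still $d+2$.

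**Table 1.** Exponents $\kappa$ in guarantees of the form $\tilde O(n^{-1/\kappa})$.

| | smoothness | bounded noise | additive noise of index $s$ |
|---|---|---|---|
| Zooming, HOO | known | $d+2$ | $d+2$ |
| StoSOO ($d=0$) | unknown | $2$ | $2$ |
| POO, GPO, StroquOOL | unknown | $d+2$ | $d+2$ |
| **CalOO** | unknown | $d+2$ | $\kappa(d,s)$ |

It is classical that the Hellinger distance governs location estimation and that irregular densities allow fast rates (Le Cam, 1973; Ibragimov and Has'minskii, 1981). Stone (1975) and Gupta et al. (2023) adapt to an unknown symmetric law by estimating a smoothed score. Kao et al. (2024), Compton and Valiant (2025), and Wang and Gao (2026) obtain fast adaptive rates for symmetric laws, the last two under log-concavity assumptions. Compton and Valiant also show that the Hellinger rate is not adaptively attainable for all symmetric unimodal laws. Jirak et al. (2014) treat regression with one-sided errors. Optimization differs from these problems in that many candidates share one calibration sample, so the cost of learning the noise depends on $d$.

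Several of our tools are borrowed. The depth-by-depth search with a final validation is a simplified StroquOOL. The estimator is a minimum-distance rule in the spirit of Yatracos (1985), and it includes interval statistics like those of Compton and Valiant. The lower bound uses the second-moment method for mixtures (Ingster and Suslina, 2003). Weighted collision counts, and the hiding of light elements among elements of mass $1/n$, come from closeness testing (Batu et al., 2000; Chan et al., 2014).

## 3 Algorithm

The algorithm is given a $K$-ary hierarchical partition of $\mathcal X$. Each cell $\mathcal X_{h,i}$ of depth $h$ has a representative point $x_{h,i}$.

### 3.1 Assumptions

The first two assumptions are those of Valko et al. (2013). They concern a semi-metric $\ell$ that appears only in the analysis.

**A1 (local smoothness).** $f^*-f(x)\le\ell(x,x^*)$ for all $x$.

**A2 (regular cells).** There are a decreasing sequence $w(h)>0$ and $\nu>0$ such that $\mathcal X_{h,i}$ lies in the $\ell$-ball of radius $w(h)$ around $x_{h,i}$ and contains the one of radius $\nu w(h)$.

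We say that $f$ has *near-optimality dimension at most $d$*, with constant $C\ge1$, if for every $0<\varepsilon\le3w(0)$ at most $C\varepsilon^{-d}$ disjoint $\ell$-balls of radius $\nu\varepsilon/3$ can be centered in $\{f\ge f^*-\varepsilon\}$. Throughout, $(d,C)$ is such a pair.

The faster rates need one more assumption. The algorithm is not told whether it holds.

**A3 (additive noise).** The law of $r_t-f(x_t)$ does not depend on $x_t$.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $H$ dominates total variation and does not increase under data processing. Its square is jointly convex and subadditive over products. Write $P_t$ for $P$ shifted to the right by $t$, and $P\psi=\int\psi\,dP$. For any translate $P$ of the noise law, let $\omega(t)=H^2(P,P_t)$.

**Definition 1.** The noise has *index $s\in(0,2]$*, with constant $A\ge2$, if it has a density and $t^s/A\le\omega(t)\le At^s$ for $0<t\le1$.

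Since $\omega\le2$, the upper bound then holds for all $t>0$. A law on a bounded interval becomes disjoint from itself after $O(1+1/t)$ shifts by $t$, so the triangle inequality gives
$$\omega(t)\gtrsim\min(t,1)^2.\tag{2}$$
Thus no index exceeds 2. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $s$ and $A$. In Sections 5 and 6 they may also depend on $K,C,d$ and $w$.

### 3.2 Calibrated optimistic optimization

The parameters are $n$, a depth $h_{\max}$, a base algorithm $\mathcal B$, and $\delta\le1/n$ with $1/\delta$ an integer. Set
$$\Gamma=\delta\mathbb Z,\qquad J=\lceil c_0\log(1/\delta)\rceil,\qquad \eta=8\sqrt{\log(2/\delta)/n},$$
where $c_0$ is a large absolute constant. Let $M$ be the largest of $1,2,4,\dots$ with
$$(Kh_{\max}+4)(1+\log_2n)JM\le n/2.$$
We assume that $n$ is large enough for $M$ to exist.

**Calibration.** Evaluate the root point $x_0$ to obtain three samples $Z^1,Z^2,Z^3$, each of size $JM$. Let $P$ be the reward law at $x_0$. Under A3, the reward law at $x$ is $P_{\theta(x)}$, where $\theta(x)=f(x)-f(x_0)\in[-2,2]$.

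**Test functions.** Call $(a,B)$ *admissible* if $a\in\Gamma$, $a>0$ and $B=2^ia\le4$ for an integer $i\ge0$. For such a pair, the *bins* are $I_j=[ja,(j+1)a)$ and the *blocks* are $[lB,(l+1)B)$. Let $\bar I_j$ be the union of the block containing $I_j$ and its two neighbors. Put
$$p_j=P(I_j),\qquad \mu_j=P(\bar I_j)+1/M.$$
Define $\hat\mu_j$ in the same way from the empirical law of $Z^1$. Split $Z^2$ into $J$ groups of size $M$. Each group, with empirical bin frequencies $\hat p_j$, gives the function
$$\psi=\sum_j\frac{\hat p_{j-1}-\hat p_j}{\hat\mu_j}\,\mathbf 1_{I_j}.\tag{3}$$
Let $\Psi$ consist of all $\Gamma$-translates of the functions (3) and of the indicators $\mathbf 1_{[0,a)}$, over all admissible pairs and all groups. Only $O(J\delta^{-3})$ of them are nonzero somewhere on $[-3,3]$, and only these are ever used.

**Estimates.** For a sample $y$ of length $Jk$, average $\psi$ over each of $J$ consecutive batches of size $k$. Let $F_\psi[y]$ be the empirical distribution function of these $J$ averages. To estimate $\theta(x)$ at level $k\le M$, collect $Jk$ fresh rewards $y$ at $x$, let $z$ be the first $Jk$ points of $Z^3$, and return
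$$\hat\theta_k(x)\in\operatorname*{arg\,min}_{\theta\in\Gamma\cap[-2,2]}\ \max_{\psi\in\Psi}\big\|F_\psi[y]-F_\psi[z+\theta]\big\|_\infty.\tag{4}$$

**Algorithm 1 (CalOO).**

1. Calibrate and build $\Psi$.
2. For each $k\in\{1,2,4,\dots,M\}$, start from $S_0=\{\text{root}\}$. For $h=1,\dots,h_{\max}$, compute $\hat\theta_k$ at the representatives of all children of $S_{h-1}$. Let $S_h$ hold the $M/k$ children with the highest estimates, or all children if there are fewer. Let $x^{(k)}$ be the point with the highest estimate in this whole run.
3. Compute a fresh $\hat\theta_M(x^{(k)})$ for each $k$, and let $x'$ be the point with the highest one.
4. Run $\mathcal B$ with budget $\lfloor n/4\rfloor$ to obtain $x''$.
5. Evaluate $x'$ and $x''$ another $\lfloor n/8\rfloor$ times each. Output $x''$ if its average exceeds that of $x'$ by more than $\eta$. Otherwise output $x'$.

Each run in step 2 costs at most $Kh_{\max}JM$ evaluations. Steps 1–3 therefore use at most $n/2$ evaluations, and the total is at most $n$.

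## 4 Analysis

We first define the quantity that replaces the Hoeffding width.

**Definition 2.** For $t\in\Gamma\cap[0,4]$, with the convention $0/0=0$, let
$$\mathcal I(t)=\max_{\psi\in\Psi}\frac{(P_t\psi-P\psi)^2}{P\psi^2+P_t\psi^2}.$$
The *resolution* at level $k$ is $\varepsilon(k)=\delta+\max\{t\in\Gamma\cap[0,4]:k\,\mathcal I(t)<10\}$.

The resolution depends on $Z^1,Z^2$ and is nonincreasing in $k$.

**Lemma 1.** *Assume A3 and $n\omega(u)\le1/100$ for $|u|\le\delta$. With probability at least $1-\delta$, every estimate computed by CalOO satisfies $|\hat\theta_k(x)-\theta(x)|\le\varepsilon(k)$.*

*Proof.* Condition on $Z^1,Z^2$. Let $F_{\psi,\theta}$ be the distribution function of the average of $\psi$ over $k$ draws from $P_\theta$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), an empirical distribution function of $J$ independent draws deviates from the true one by more than $1/20$ with probability at most $2e^{-J/200}$. Apply this to every $F_\psi[z+\theta]$ and, conditionally on the past, to every $F_\psi[y]$. There are $O(J\delta^{-5})$ such functions. For $c_0$ large, all deviations are at most $1/20$ with probability at least $1-\delta$.

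Work on this event, and let $\theta'$ be a grid point nearest to $\theta(x)$. For all $\psi$,
$$\|F_{\psi,\theta(x)}-F_{\psi,\theta'}\|_\infty\le\sqrt{k\,\omega(\theta'-\theta(x))}\le1/10.$$
The criterion in (4) is thus at most $4/20$ at $\theta'$, and hence also at $\hat\theta=\hat\theta_k(x)$. Consequently,
$$\|F_{\psi,\theta'}-F_{\psi,\hat\theta}\|_\infty\le\tfrac3{20}+\tfrac4{20}+\tfrac1{20}=\tfrac25\qquad\text{for all }\psi\in\Psi.$$

Let $t=|\hat\theta-\theta'|$ and suppose that $k\,\mathcal I(t)\ge10$. Translate a maximizer in Definition 2 by $\min(\theta',\hat\theta)$, and apply Chebyshev's inequality at the midpoint of its two means. The two distribution functions differ there by at least $1-4/(k\,\mathcal I(t))\ge3/5$, a contradiction. So $t\le\varepsilon(k)-\delta$. ∎

The next lemma bounds $\mathcal I$ for an arbitrary law. For an admissible pair, put
$$\partial_j=p_{j-1}-p_j,\qquad \sigma_j=p_{j-1}+p_j,\qquad V=\sum_j\frac{\partial_j^2}{\mu_j},\qquad U=\sum_j\frac{\sigma_j^2}{\mu_j^2}.$$
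Note that $|\partial_j|\le\sigma_j\le\mu_j$, and that only $O(1/a)$ of the $\sigma_j$ are nonzero.

**Lemma 2.** *With probability at least $1-\delta$, for all admissible $(a,B)$ and all $t\in\Gamma$ such that $a/t$ is a positive integer,*
$$\mathcal I(t)+\frac1M\gtrsim\frac{t^2}{a^2}\cdot\frac{V^2}{V+U/M}.\tag{5}$$

*Proof.* Since $\mu_j\ge1/M$, Bernstein's inequality gives $|\hat\mu_j-\mu_j|\le\mu_j/2$ except with probability $2e^{-J/10}$. There are $O(\delta^{-2})$ sets $\bar I_j$ of positive mass, so this holds for all of them with probability at least $1-\delta/2$. Condition on such a $Z^1$.

The right side of (5) is at most $V$, so we may assume $MV\ge512$. Fix one group and its function $\psi$, with value $\psi_j$ on $I_j$. Set $c_j=\partial_j/\hat\mu_j$ and
$$G=P_a\psi-P\psi=\sum_j(c_{j+1}-c_j)\hat p_j,\qquad S=\sum_j\sigma_j\psi_j^2.$$
Then $\mathbb EG=\sum_j\partial_j^2/\hat\mu_j\ge V/2$, and
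$$\operatorname{Var}G\le\frac2M\sum_jc_j^2\sigma_j\le\frac{8V}M,\qquad \mathbb ES\le\sum_j\sigma_j\frac{\partial_j^2+\sigma_j/M}{\hat\mu_j^2}\le4\Big(V+\frac UM\Big).$$
By the Chebyshev and Markov inequalities, $G\ge V/4$ and $S\le16(V+U/M)$ hold together with probability at least $1/2$. There are $J$ independent groups. Hence, with probability at least $1-\delta/2$, every pair under consideration has a group for which both hold.

Take such a group. For $0\le u\le a$ we have $P_u(I_j)\le\sigma_j$, so $P_u\psi^2\le S$. By telescoping, some $u\in\{0,t,\dots,a-t\}$ has $P_{u+t}\psi-P_u\psi\ge(t/a)G$. The translate $\psi(\cdot+u)\in\Psi$ shows that $\mathcal I(t)\ge(t/a)^2G^2/(2S)$. ∎

To evaluate (5) for noise of index $s$, let $\alpha=(1-4s)/(3-2s)$ if $s<1/4$, and $\alpha=0$ otherwise. Define
$$\beta_M=M^{-1/(1+s)},\qquad b_M(t)=\begin{cases}t&\text{if }t\ge\beta_M,\\ \beta_M(t/\beta_M)^\alpha&\text{if }t<\beta_M,\end{cases}\qquad \varphi_M(t)=t^2\,b_M(t)^{s-2}.$$
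If $s<1/4$ and $t<\beta_M$, then
$$t\le b_M(t)\le\beta_M\qquad\text{and}\qquad M^2\,b_M(t)^{3-2s}=t^{1-4s}.\tag{6}$$

**Lemma 3.** *If the noise has index $s$, then on the event of Lemma 2, $\mathcal I(t)+1/M\gtrsim\varphi_M(t)$ for all $t\in\Gamma\cap(0,4]$.*

*Proof.* Let $B$ be the smallest of $t,2t,4t,\dots$ that is at least $\beta_M$. Then $B\le4$ and $1/(MB)\le B^s$. Keep $B$ fixed, and write $V(a),U(a)$ for the scales $a\in\{t,2t,4t,\dots,B\}$.

*Step 1: binning preserves the index.* Let $e(a)=\sum_j(\sqrt{p_j}-\sqrt{p_{j-1}})^2$. We show that $e(a)\asymp a^s$. Data processing gives $e(a)\le\omega(a)$.

Let $Q$ spread the mass $p_j$ uniformly over $I_j$, so that $e(a)=H^2(Q,Q_a)$. Convexity of $z\mapsto(\sqrt z-c)^2$, for $c\ge0$, gives
$$H^2(P,Q)\le\frac1a\int_{-a}^a\omega(u)\,du\le2Aa^s.$$
Fix an integer $R$ with $R^s\ge18A^2$. If $Ra\le1$, then
$$R\sqrt{e(a)}\ge H(Q,Q_{Ra})\ge\sqrt{\omega(Ra)}-2\sqrt{2Aa^s}\ge\sqrt{2Aa^s}.$$
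If $Ra>1$, then $Q$ and $Q_{4Ra}$ have disjoint supports, so $16R^2e(a)\ge2$. In both cases $e(a)\gtrsim a^s$.

*Step 2: the signal.* We show that
$$a^{2s+1}B^{-1-s}\lesssim V(a)\lesssim a^s.\tag{7}$$
The upper bound follows from $V(a)\le\sum_j\partial_j^2/\sigma_j\le2e(a)$.

For the lower bound, let $r=B/a$ and $\bar p_j=P(\bar I_j)/(3r)$, so that $\mu_j/r=3\bar p_j+1/(Mr)$. Call $j$ *light* if $0<\sigma_j<\mu_j/(24r)$. We claim that $\sum_{\text{light}}\mu_j/r\lesssim B^s$.

The light indices with $3\bar p_j\le1/(Mr)$ contribute $O(1/(aMr))=O(1/(MB))$ to this sum. Any other light index has $\mu_j/r\le6\bar p_j$ and $p_j\le\bar p_j/4$, and therefore $\mu_j/r\le24(\sqrt{\bar p_j}-\sqrt{p_j})^2$. By convexity and data processing,
$$\sum_j(\sqrt{\bar p_j}-\sqrt{p_j})^2\le\frac1{3r}\sum_{|i|<2r}\omega(ia)\lesssim B^s.$$
This proves the claim. Step 1 and the Cauchy–Schwarz inequality now give
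$$a^s\lesssim\sum_j\frac{\partial_j^2}{\sigma_j}\le24rV(a)+\sum_{\text{light}}|\partial_j|\lesssim rV(a)+\sqrt{rV(a)B^s}.$$
Since $a\le B$, this implies $rV(a)\gtrsim a^{2s}B^{-s}$, which is (7).

*Step 3: the coarsest scale.* At $a=B$ we have $V(B)\asymp B^s$ and $U(B)/M\lesssim1/(MB)\le B^s$. So (5) gives $\mathcal I(t)+1/M\gtrsim t^2B^{s-2}$. This proves the lemma if $t\ge\beta_M$ or $s\ge1/4$. From now on assume $t<\beta_M$ and $s<1/4$, so that $B\asymp\beta_M$.

*Step 4: the variance at finer scales.* Let $v(a)=V(a)/a$ and $T(a)=\sum_jp_j^2/\mu_j^2$. Since $\sigma_j=2p_j+\partial_j$ and $\mu_j\ge1/M$, we have $U(a)\le8T(a)+2MV(a)$.

For $a<B$, bins $2j$ and $2j+1$ form one bin of width $2a$ and share its weight $\mu$. The identity $x^2+y^2=\frac12(x+y)^2+\frac12(x-y)^2$ gives $T(a)\le\frac12T(2a)+\frac12MV(a)$. Divide by $Ma$, iterate up to $B$, and use $T(B)\lesssim1/B$. This yields
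$$V(a)+U(a)/M\lesssim a\Big(B^{s-1}+\sum_{a'}v(a')\Big),\tag{8}$$
where the sum runs over all the scales.

*Step 5: choosing a scale.* Let $b=b_M(t)$, and let the scale $a\le b$ maximize $v(a)\sqrt{b/a}$. Call the maximum $\Lambda$. By (7) at scale $t$ and by (6),
$$\Lambda\gtrsim Mt^{2s}\sqrt{b/t}=b^{s-1}.$$
Scales $a'\le b$ have $v(a')\le\Lambda\sqrt{a'/b}$, and scales $a'>b$ have $v(a')\lesssim(a')^{s-1}$. Both bounds sum geometrically, so the bracket in (8) is $O(\Lambda)$. At the chosen scale, (5) gives
$$\mathcal I(t)+\frac1M\gtrsim\frac{t^2v(a)^2}{a\Lambda}=\frac{t^2\Lambda}b\gtrsim t^2b^{s-2}.\qquad∎$$

We can now bound the loss for an arbitrary sequence $w$.

**Theorem 1.** *Let $R^{\mathcal B}=f^*-f(x'')$ be the loss of the base algorithm.*

*(a) With probability at least $1-\delta$, $R_n\le R^{\mathcal B}+2\eta$.*

*(b) Assume A1–A3 and $n\omega(u)\le1/100$ for $|u|\le\delta$. With probability at least $1-2\delta$,*
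$$R_n\le w(h)+4\varepsilon(k)$$
*for all $k\in\{1,2,4,\dots,M\}$ and $1\le h\le h_{\max}$ such that $\varepsilon(k)\le w(h)$ and $Ck\,w(h)^{-d}\le M$.*

*Proof.* By Hoeffding's inequality, the difference of the averages in step 5 is within $\eta$ of $f(x'')-f(x')$ with probability at least $1-\delta$. On this event,
$$R_n\le\min\{f^*-f(x'),\ R^{\mathcal B}+2\eta\}.$$
This proves (a).

For (b), work also on the event of Lemma 1 and consider the run at level $k$. We show by induction on $l\le h$ that the depth-$l$ cell containing $x^*$ belongs to $S_l$. This holds for $l=0$. If it holds for $l-1$, that cell is estimated at depth $l$. By A1 and A2, its representative has value at least $f^*-w(l)$. Any child whose estimate is at least as high has value at least
$$f^*-w(l)-2\varepsilon(k)\ge f^*-3w(l).$$
These cells contain disjoint balls of radius $\nu w(l)$ around their representatives. There are therefore at most $Cw(l)^{-d}\le M/k$ of them, and the cell containing $x^*$ is kept.

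It follows that $f(x^{(k)})\ge f^*-w(h)-2\varepsilon(k)$. Step 3 loses at most another $2\varepsilon(M)\le2\varepsilon(k)$. ∎

## 5 The case of geometric diameters

From now on, $w(h)=c\gamma^h$ with $\gamma\in(0,1)$. We run CalOO with
$$h_{\max}=\lceil\log^2n\rceil,\qquad\delta=2^{-\lceil\log^2n\rceil},$$
so that $M\asymp n/\log^5n$. Theorem 1(a) gives $\mathbb ER_n\le\mathbb ER^{\mathcal B}+O(\log(n)/\sqrt n)$ without A3. This preserves the rates quoted in Sections 1 and 2, including their logarithmic factors.

**Theorem 2.** *Assume A1–A3 and that the noise has index $s$. With $\kappa=\kappa(d,s)$ as in (1),*
$$\mathbb ER_n=O\Big(\big(\log^5(n)/n\big)^{1/\kappa}\Big).$$

*Proof.* Let $\Delta=M^{-1/\kappa}$. We first check that $M\Delta^d\varphi_M(\Delta)=1$. If $d\ge1$, then $\Delta\ge\beta_M$ and $\varphi_M(\Delta)=\Delta^s$, as required.

If $d<1$, then $\kappa<1+s$, so $\Delta\le\beta_M$. Put $\tau=\alpha(2-s)<2/3$. Both remaining cases of (1) can be written as $\kappa=(1+s)(d+2-\tau)/(3-\tau)$. Hence
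$$Mt^d\varphi_M(t)=t^{d+2-\tau}\beta_M^{\tau-3}=\big(tM^{1/\kappa}\big)^{d+2-\tau}\qquad\text{for }t\le\beta_M,\tag{9}$$
and this equals 1 at $t=\Delta$.

The function $\varphi_M$ is continuous and piecewise a power, with exponents $s$ and $2-\tau\ge s$. So $\varphi_M(\lambda t)\ge\lambda^s\varphi_M(t)$ for $\lambda\ge1$. Let $k$ be the largest power of two not exceeding $M\Delta^d/C$. Since $\kappa>d$, we have $1\le k\le M$ for large $n$. For $t\ge\lambda\Delta$ we get $k\varphi_M(t)\ge\lambda^s/(2C)$. By Lemma 3, a large enough constant $\lambda$ ensures $k\,\mathcal I(t)\ge10$ for all such $t$ in $\Gamma\cap(0,4]$. Thus $\varepsilon(k)\le\delta+\lambda\Delta\le2\lambda\Delta$ for large $n$.

Let $h$ be the largest depth with $w(h)\ge2\lambda\Delta$. For large $n$ we have $1\le h\le h_{\max}$ and $nA\delta^s\le1/100$. Also $Ck\,w(h)^{-d}\le Ck\Delta^{-d}\le M$. Theorem 1(b) gives $R_n\le5w(h)\le10\lambda\Delta/\gamma$ with probability at least $1-3\delta$. The remaining event adds at most $6\delta=o(\Delta)$ to the expectation. ∎

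**Corollary 1.** *Suppose in addition that there are $c_1>0$ and $t_0\in(0,1]$ such that, for every $0<t\le t_0$, some interval $E$ satisfies*
$$(P(E)-P_t(E))^2\ge c_1t^s\,(P(E)+P_t(E))>0.$$
*Then $\mathbb ER_n=O\big((\log^5(n)/n)^{1/(d+s)}\big)$ for every $d\ge0$, with a constant that also depends on $c_1,t_0$.*

*Proof.* It suffices to show $\mathcal I(t)+1/M\gtrsim t^s$ and to repeat the last proof with $t^s$ in place of $\varphi_M(t)$ and $d+s$ in place of $\kappa$. This bound is trivial if $t^s\le1/M$. For $t>t_0$ and large $n$, it follows from Lemma 3.

For the other $t$, the hypothesis implies $|P(E)-P_t(E)|\ge c_1t^s\ge c_1/M$. Intersect $E$ with $[-1,2]$ and round its endpoints to $\Gamma$. An interval of length $\delta$ has mass at most $\mathrm{TV}(P,P_\delta)\le\sqrt{A\delta^s}=o(1/M)$. The rounded indicator therefore satisfies the hypothesis up to a constant, and it belongs to $\Psi$. ∎

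### 5.1 Where the three regimes come from

The following explanation is informal. With $n$ observations, the noise law can be learned down to the scale $\beta_n=n^{-1/(1+s)}$. The loss for a known law, $n^{-1/(d+s)}$, is at least this scale exactly when $d\ge1$.

For $d<1$, the algorithm must resolve smaller shifts. It can use the law smoothed at scale $\beta_n$, whose Fisher information is about $\beta_n^{s-2}$. This gives the loss $(n\beta_n^{s-2})^{-1/(d+2)}$, the second case of (1). For $s<1/4$, near-coincidences between observations carry still more information, even at scales where the density cannot be learned.

### 5.2 Examples

Suppose that the noise density $p$ has a jump and that $\sqrt p$ has bounded variation. Then $\omega(t)=O(t)$, and an interval of length $t$ next to the jump satisfies Corollary 1 with $s=1$. The loss is $\tilde O(n^{-1/(d+1)})$. This covers uniform and truncated Gaussian noise. In particular, the experiments of Valko et al. (2013) use truncated Gaussian noise and functions with $d=0$. In that setting the guarantee improves from $\tilde O(n^{-1/2})$ to $\tilde O(1/n)$, although the constant is large if the truncation is far in the tail.

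For centered and rescaled $\mathrm{Beta}(s,s')$ noise with $s\le s'$ and $s<2$, the index is $s$. An interval at the left endpoint gives the loss $\tilde O(n^{-1/(d+s)})$.

For an arbitrary law of index 1, Theorem 2 gives $\tilde O(n^{-3/4})$ when $d=0$. When $d=3/2$, it improves $\tilde O(n^{-2/7})$ to $\tilde O(n^{-2/5})$.

## 6 Lower bounds

Take $\mathcal X=[0,1)$ with the dyadic partition and midpoints as representatives. Let $\ell(x,y)=|x-y|^{1/d}$ if $d>0$, and $\ell(x,y)=3|x-y|$ if $d=0$. Then A2 holds with geometric $w$ and $\nu=1/2$. Let $\mathcal F_d$ be the class of functions that satisfy A1 and have near-optimality dimension at most $d$, with a sufficiently large constant $C=C(d)$.

**Theorem 3.** *Let $d\ge0$ and $s\in(0,2]$. The following hold for all large $n$, on instances with rewards in $[-1,1]$.*

*(a) Fix any centered noise law on $[-\frac12,\frac12]$ of index $s$. Every algorithm, even one that knows this law and $\ell$, has $\mathbb ER_n\gtrsim n^{-1/(d+s)}$ for some $f\in\mathcal F_d$.*

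*(b) There is $A=A(s)$ such that every algorithm has $\mathbb ER_n\gtrsim n^{-1/\kappa(d,s)}/\log^7n$ for some $f\in\mathcal F_d$ and some noise of index $s$ with constant $A$.*

### 6.1 Reduction to two samples

We use functions $f_j=f_0+\Delta\mathbf 1_{W_j}$ with disjoint sets $W_1,\dots,W_N$.

- For $d>0$, let the $W_j$ be the $N=2^h\ge8$ cells of depth $h$. Let $f_0=0$ and $\Delta=(2N)^{-1/d}$. The packing number of the whole domain at scale $\varepsilon$ is $O(\varepsilon^{-d})$.
- For $d=0$, let $N=8$ and let $u_1,\dots,u_8$ be the midpoints at depth 3. Let $f_0(x)=-\min_j|x-u_j|$ and $W_j=[u_j-\Delta/2,u_j+\Delta/2]$, with $\Delta<1/8$. Every $\varepsilon$-optimal point is within $\varepsilon$ of some $u_j$.

In both cases A1 holds at the midpoint of $W_j$. So $f_j$, plus any constant, belongs to $\mathcal F_d$ for $j\ge1$. Moreover $N\asymp\Delta^{-d}$, and $\Delta$ can be chosen within a constant factor of any small value. Put $m=\lceil8n/N\rceil\le n$.

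**Lemma 4.** *Let $P$ be a random law on $[-\frac12,\frac12]$, drawn once, and let the reward at $x$ have law $P_{f_j(x)}$. Put*
$$\mathsf d=\mathrm{TV}\big(\mathbb E[P^{\otimes n}\otimes P^{\otimes m}],\ \mathbb E[P^{\otimes n}\otimes P_\Delta^{\otimes m}]\big).$$
*For every algorithm there is $j\ge1$ such that $R_n\ge\Delta$ with probability at least $3/4-\mathsf d$.*

*Proof.* Let $T_j$ count the evaluations in $W_j$, and let $\mathcal E_j=\{T_j\le m,\ x(n)\notin W_j\}$. Under $f_0$, the average of $\mathbb P(\mathcal E_j^c)$ over $j$ is at most $n/(Nm)+1/N\le1/4$. Fix $j$ with $\mathbb P(\mathcal E_j)\ge3/4$.

Generate the values $r_t-f_0(x_t)$ from one list for points outside $W_j$ and another for points inside. The event $\mathcal E_j$ is determined by the algorithm's own randomness and the first $n$ and $m$ entries of these lists. Replacing $f_0$ by $f_j$ only shifts the second list by $\Delta$. So $\mathbb P(\mathcal E_j)$ changes by at most $\mathsf d$. Under $f_j$, the loss on $\mathcal E_j$ is at least $\Delta$. ∎

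If $P$ is not centered, its mean is absorbed into the function. This changes neither the loss nor membership in $\mathcal F_d$.

*Proof of Theorem 3(a).* Let $P$ be the given law and let $\Delta$ be a small constant multiple of $n^{-1/(d+s)}$. Then $m\lesssim n\Delta^d$ and $\mathsf d^2\le m\,\omega(\Delta)\le1/16$. Apply Lemma 4. ∎

### 6.2 A noise law that hides its fine structure

*Proof of Theorem 3(b).* If $d\ge1$ or $s=2$, then $\kappa=d+s$. Part (a) applies, with a rescaled Beta law if $s<2$ and the density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$ if $s=2$. So assume $d<1$ and $s<2$.

We build the noise on $[0,5]$ and measure the shift $\Delta$ in the same units. Dividing both by 10 afterwards changes only constants. Write $g^t=g(\cdot-t)$ and $D_tg=g-g^t$. Norms and inner products are those of $L^2(\mathbb R)$. Set
$$\Delta\asymp\frac{n^{-1/\kappa}}{\log^7n},\qquad b=\frac{b_n(\Delta)}{\log^2n},\qquad q=nb^{1+s},\qquad\lambda=\frac1{nb}.$$
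Then $q\le\log^{-2}n$, $q\lambda=b^s$ and $m\lesssim n\Delta^d$. Since $\kappa<1+s$, we also have $\Delta/b\to0$. The *scales* are $b/10,b/20,b/40,\dots$, down to the first value $a_0\le n^{-2/s}$. Their number is $L=O(\log n)$.

*Step 1: construction.* We define a random function $p\ge0$ and let $P$ be its normalization. For $z\in[0,1]$, let $G_z(x)=x(x+z)^{(s-3)/2}(1-x)$ on $(0,1)$, and $G_z=0$ elsewhere. On $(0,1)$ we have $G_z(x)\le x^{(s-1)/2}$ and $|G_z'(x)|\lesssim(x+z)^{(s-3)/2}$. Therefore
$$\|D_tG_z\|^2\lesssim t^2\max(t,z)^{s-2},\qquad\text{and}\qquad\int_0^tG_z^2\gtrsim t^s\ \text{ for }z/20\le t\le1/2.\tag{10}$$
For the first bound, use $\|D_tG_z\|\le t\|G_z'\|$ if $t\le z$, and split the integral at $2t$ otherwise. The function $p$ has two fixed parts: a *coarse part* $G_b(x)^2$ and a *fine part* $a_0^{s-1}G_0((x-4)/a_0)^2$.

The random part lies on $\lfloor1/b\rfloor$ disjoint *sites* of length $b$ in $[2,3]$. Assign a scale to each site so that every scale receives $\asymp1/(bL)$ sites. Independently, each site carries a *mask* with probability $q$ and a *comb* otherwise. In local coordinates $[0,b]$, they are defined as follows.

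- The mask is $g_0=\lambda u_0(x/b)^2$. Here $u_0$ is the trapezoid supported on $[0,1]$ and equal to 1 on $[\frac1{10},\frac9{10}]$. We call $[\frac b{10},\frac{9b}{10}]$ the *core*.
- The comb of scale $a$ is $g=\rho\,(u+\sum_l\xi_l\chi_l)$, with $\rho=La^s$. Here $\sqrt u$ is the trapezoid supported on $[\frac b5,\frac{4b}5]$ and equal to 1 on $[\frac{2b}5,\frac{3b}5]$. The latter interval is cut into *teeth* of length $a$. The function $\chi_l$ equals $\frac12\sin(2\pi x/a)$ on tooth $l$ and zero elsewhere. The $\xi_l$ are independent uniform signs.

*Step 2: the index.* By Markov's inequality, with probability at least $1-1/20-2qL\ge0.9$ there are at most $20q/b$ masks and at least half the sites of each scale carry combs. Call this event $\mathcal G$. We always have $\int p\gtrsim1$, and on $\mathcal G$ we also have $\int p\lesssim1$. We show that on $\mathcal G$ the law $P$ has index $s$, with a constant depending only on $s$.

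The parts have disjoint supports, so $\sqrt p$ is the sum of their square roots. The sum $F_a$ of the square roots of all combs of scale $a$ satisfies $\|F_a\|^2\lesssim a^s$ and $\|F_a'\|^2\lesssim a^{s-2}$. Hence $\|D_tF_a\|\lesssim a^{s/2}\min(1,t/a)$. The masks together satisfy the same bound with $a=b$. Since $0<s<2$, summing over the scales and using (10) gives $\|D_t\sqrt p\|\lesssim t^{s/2}$.

For the reverse bound, first let $a/4<t\le a/2$ for some scale $a$. The points $x$ for which $x$ and $x-t$ lie in a given tooth of that scale form an interval of length at least $a/2$. On it,
$$|D_tp(x)|=\rho\sin(\pi t/a)\,\big|\cos\big(2\pi(x-t/2)/a\big)\big|.$$
Each tooth thus contributes $\gtrsim\rho a$ to $\|D_t\sqrt p\|^2$. There are $\gtrsim1/(aL)$ such teeth, so the total is $\gtrsim t^s$. This covers $a_0/4<t\le b/20$.

For $t\le a_0/4$, apply the second bound in (10) at the left edge of the fine part, where $p^t$ vanishes. For $b/20\le t\le1/2$, apply it at the left edge of the coarse part. For larger $t$, use (2).

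*Step 3: Poissonization.* Let $n'=c_2n$ and $m'=c_2m$. Write $\Pi(g,h)$ for the law of two independent Poisson processes with intensities $n'g$ and $m'h$. For a large constant $c_2$, the processes built from $p$ contain at least $n$ and $m$ points respectively, each with probability at least $0.99$. Given $p$ and their number, the points in random order are independent draws from the normalized intensity. Thus
$$\mathsf d\le0.04+H\big(\mathbb E\Pi(p,p),\ \mathbb E\Pi(p,p^\Delta)\big).\tag{11}$$
Revealing which site or fixed part produced each point can only increase this distance. These components are independent, so it suffices to add their squared Hellinger distances.

We use the standard bound $H^2(\Pi(g,h),\Pi(g,h'))\le m'\|\sqrt h-\sqrt{h'}\|^2$. By (10), the fixed parts contribute $O(m\Delta^2b^{s-2}+m/n^2)$.

*Step 4: one site.* We claim that each site contributes $O(L^4m\Delta^2b^{s-1})$. Its laws under the two hypotheses are $Q_0$ and $Q_1$, and we pass through an intermediate law $Q'$:
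$$\begin{aligned}Q_0&=q\,\Pi(g_0,g_0)+(1-q)\,\mathbb E\Pi(g,g),\\ Q'&=q\,\Pi(g_0,g_0)+(1-q)\,\mathbb E\Pi(g,g^\Delta),\\ Q_1&=q\,\Pi(g_0,g_0^\Delta)+(1-q)\,\mathbb E\Pi(g,g^\Delta).\end{aligned}$$
By convexity, $H^2(Q',Q_1)\lesssim qm\lambda\Delta^2/b=m\Delta^2b^{s-1}$.

Let $\Pi_*=\Pi(\lambda\mathbf 1_{\rm core},\lambda\mathbf 1_{\rm core})$. Since $(n'+m')\lambda b=O(1)$, a mask produces no point outside the core with probability bounded below. Hence $Q_0\gtrsim q\,\Pi_*$ as measures. Both $g$ and $g^\Delta$ are supported in the core. Writing $Y(g,h)=d\Pi(g,h)/d\Pi_*$, we obtain
$$H^2(Q_0,Q')\lesssim\frac1q\int\big(\mathbb EY(g,g)-\mathbb EY(g,g^\Delta)\big)^2d\Pi_*.\tag{12}$$

The mass of a comb does not depend on its signs. For combs of this site and their shifts, the Poisson likelihood formula therefore gives
$$\int Y(g,h)\,Y(\tilde g,\tilde h)\,d\Pi_*=c_*\exp\frac{n'\langle g,\tilde g\rangle+m'\langle h,\tilde h\rangle}\lambda,$$
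where $c_*=\exp\big((n'+m')(\lambda|{\rm core}|-2\int g)\big)\lesssim1$ is not random. Expand the square in (12) with an independent copy $\tilde g$ of $g$. Use $\langle g^\Delta,\tilde g^\Delta\rangle=\langle g,\tilde g\rangle$ and the inequality $2e^x-e^y-e^z\le e^x(2x-y-z)$. This gives
$$H^2(Q_0,Q')\lesssim\frac m{q\lambda}\,\mathbb E\big[e^X\langle D_\Delta g,D_\Delta\tilde g\rangle\big],\qquad X=\frac{(n'+m')\langle g,\tilde g\rangle}\lambda.$$

We have $X\lesssim n\rho^2b/\lambda=(\rho/\lambda)^2\le(Lq)^2\le1$. The functions $u,\chi_1,\chi_2,\dots$ are orthogonal, so $X$ equals a constant plus $\zeta\sum_l\xi_l\tilde\xi_l$, with $\zeta=(n'+m')\rho^2a/(8\lambda)$. Flipping $\xi_l$ and $\tilde\xi_l$ together leaves $X$ unchanged, so all cross terms vanish:
$$\mathbb E\big[e^X\langle D_\Delta g,D_\Delta\tilde g\rangle\big]=\mathbb E[e^X]\,\rho^2\Big(\|D_\Delta u\|^2+\tanh(\zeta)\sum_l\|D_\Delta\chi_l\|^2\Big).$$
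Here $\|D_\Delta u\|^2\lesssim\Delta^2/b$ and $\sum_l\|D_\Delta\chi_l\|^2\lesssim b\min(1,\Delta/a)^2$. Substituting $\rho=La^s$, $q\lambda=b^s$ and $1/\lambda=nb$, we get
$$\begin{aligned}H^2(Q_0,Q')&\lesssim L^2m\Delta^2b^{s-1}+L^4mn^2b^{2-s}a^{4s+1}\min(1,\Delta/a)^2\\&\le L^4m\Delta^2b^{s-1}\Big(1+n^2b^{3-2s}\max(\Delta^{4s-1},b^{4s-1})\Big).\end{aligned}$$
The last term in the bracket equals $q^2\le1$ if $s\ge1/4$. If $s<1/4$, it is at most 1 by (6), because $b\le b_n(\Delta)$. The triangle inequality proves the claim.

*Step 5: conclusion.* Summing over the sites and fixed parts, the squared distance in (11) is at most of order
$$L^4m\Delta^2b^{s-2}+1/n\ \lesssim\ (\log n)^8\,n\Delta^d\varphi_n(\Delta)+1/n.$$
By (9), $n\Delta^d\varphi_n(\Delta)\lesssim(\log n)^{-7(d+2-\tau)}$. Since $7(d+2-\tau)>9$, the distance tends to zero, and $\mathsf d\le0.1$ for large $n$.

By Lemma 4, for some $j$ the event $\mathcal G\cap\{R_n\gtrsim\Delta\}$ has probability at least $3/4-0.1-0.1>1/2$. Hence some fixed law in $\mathcal G$ has $\mathbb ER_n\gtrsim\Delta$. ∎

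## 7 Conclusion

CalOO adapts to the smoothness of the function and to the law of the noise at the same time. It retains the known guarantees for bounded rewards. For additive noise of index $s$, it attains the minimax exponent $\kappa(d,s)$, which is smaller than $d+2$ for every $s<2$.

The improvement requires A3, and the upper and lower bounds differ by logarithmic factors. The results concern the number of evaluations, and a direct implementation of (4) takes time $n^{O(\log n)}$. If a lower bound $s_0\le s$ is known, the same proofs work with $\delta\asymp n^{-3/s_0}$, and the time is polynomial. The optimal rate for noise whose shape varies with $x$ remains open.
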